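\documentclass[a4paper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\tr{\mathop{\rm Tr}\nolimits}
\def\diag{\mathop{\rm diag}\nolimits}

\title{\LARGE \bf A Short Proof of a Corrected Small Gain Theorem for
Uncertain Nonlinear Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper revisits a theorem of Petersen on the robust mean square
stability of a linear quantum system whose Hamiltonian is perturbed by a
power series with sector bounded first derivatives and bounded second
derivatives. A two-mode example shows that the theorem is false as
stated: its small gain condition bounds only a diagonal block of the
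relevant transfer function. We give a short proof of a corrected theorem,
which assumes a stable nominal system and bounds the whole transfer
function, with a threshold twice as large. The perturbations, the formal
treatment of unbounded operators and the conclusion are unchanged. The
corrected theorem covers every case in which the Lyapunov matrix required
by the original proof exists. The nominal model of an optical parametric
amplifier shows that its threshold cannot be raised in general.
\end{abstract}

\section{Introduction} \label{sec:intro}
Robust stability is a basic question in the control of open quantum
systems. For systems described by a triple $(S,L,H)$, it can be studied
with the dissipation inequalities of James and Gough \cite{JG10}. The
paper \cite{PUJ} applied these to a linear quantum system with an
uncertain Hamiltonian, including non-quadratic functions of one operator
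$z$ and its adjoint. The paper \cite{P13} allowed $z$ to be a vector. Its
main result, \cite[Theorem 1]{P13}, asserts that a certain strict bounded
real condition implies robust mean square stability.

The proof in \cite{P13} uses three lemmas on commutators, two of which
are left to the reader as lengthy calculations. It also needs a solution
of a Riccati inequality with a special block structure. The same method
appears in \cite{P13b,P14,XPD}; in \cite[Theorem 2]{XPD} the structured
solution is a hypothesis. We know of no shorter proof for this class of
perturbations, and of no earlier correction.

Our aim is a simpler proof. However, \emph{the theorem cannot be proved
as stated, because it is false}. The structured solution need not exist,
and Theorem \ref{T2} gives an unstable system satisfying all the
hypotheses. We therefore prove a corrected statement, Theorem \ref{T1},
in which only the $H^\infty$ norm condition is changed. Corollary
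\ref{C1} recovers the statement of \cite{P13} whenever the structured
solution exists, and under three other sufficient conditions. One of
these holds for the optical parametric amplifier (OPA) data of
\cite{P13}.

The proof consists of the classical bounded real lemma, which is also used
in \cite{P13}, and a single estimate, which is proved in full. Two things
make it short. First, the Lyapunov operator $x^\dagger Px$ is split into
its linear factors before any commutator is evaluated, so that everything
follows from the product rule. This works for every Hermitian $P$, and
the question of block structure disappears. Second, reordering two linear
factors only adds a constant, and such constants never need to be
computed.

Several ingredients are due to others. The quadratic Lyapunov operator,
the second order expansion of its commutator with the perturbation, and
the completion of squares come from \cite{PUJ,P13}. The transfer function
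that we use appears in \cite[Theorem 3]{PUJ} for quadratic perturbations.
The product rule is applied to quadratic forms in \cite{VP,SVP}, for
different perturbation classes and stability conditions. The
counterexample uses a cancellation between oscillators of opposite
frequencies, an effect familiar from \cite{TC}.

\section{Robust Stability under a Corrected Small Gain Condition}
\label{sec:systems}
We begin with the model of \cite{P13}. The symbol $^*$ denotes the adjoint
of an operator or the conjugate of a number, $^\#$ is the same operation
applied entrywise, and $X^\dagger=(X^\#)^T$. For a vector $a$ of $n$
annihilation operators, put
\[
x=\begin{bmatrix}a\\a^\#\end{bmatrix},\quad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad
\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix},
\]
where the block sizes depend on the context. Then $x^\#=\Sigma x$ and
$[x_i,x_j^*]=J_{ij}$, which we write as $[x,x^\dagger]=J$. An operator is
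called \emph{linear} if it is a linear combination of the entries of $x$.
The commutator of two linear operators is a constant.

A matrix $X$ is \emph{doubled-up} if $\Sigma X^\#\Sigma=X$, that is, if
\[
X=\begin{bmatrix}X_1&X_2\\X_2^\#&X_1^\#\end{bmatrix}.
\]
The known data are doubled-up matrices
$M=M^\dagger\in\mathbb{C}^{2n\times2n}$, $N\in\mathbb{C}^{2m\times2n}$
and $E\in\mathbb{C}^{2p\times2n}$. The Hamiltonian $H$, the coupling
vector $L$ and the vector $z$ are given by
\begin{equation} \label{model}
H=\tfrac12x^\dagger Mx+f,\ \
\begin{bmatrix}L\\L^\#\end{bmatrix}=Nx,\ \
\begin{bmatrix}z\\z^\#\end{bmatrix}=Ex.
\end{equation}
The scattering matrix plays no role. The unknown perturbation is a series
\begin{equation} \label{series}
f=\sum_{i,j=1}^p\sum_{k,\ell\ge0}S_{ijk\ell}\,z_i^k(z_j^*)^\ell,
\quad S_{ijk\ell}=S_{ji\ell k}^*,
\end{equation}
whose formal derivatives with respect to $z_i$ are
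\begin{align*}
f_i'&=\sum_{j,k,\ell}kS_{ijk\ell}\,z_i^{k-1}(z_j^*)^\ell,\\
f_i''&=\sum_{j,k,\ell}k(k-1)S_{ijk\ell}\,z_i^{k-2}(z_j^*)^\ell.
\end{align*}
Terms with a zero coefficient are omitted throughout. Given $\gamma>0$
and $\delta_1,\delta_2\ge0$, let $\mathcal{W}$ be the set of series
(\ref{series}) satisfying
\begin{align}
\sum_{i=1}^p(f_i')^*f_i'&\le\frac1{\gamma^2}\sum_{i=1}^pz_iz_i^*+\delta_1,
\label{sec1}\\
\sum_{i=1}^p(f_i'')^*f_i''&\le\delta_2. \label{sec2}
\end{align}
The generator of the system is
\[
\mathcal{G}(X)=-\imath[X,H]
+\tfrac12\sum_{k=1}^m\big(L_k^*[X,L_k]+[L_k^*,X]L_k\big).
\]

We treat unbounded operators at the same formal level as \cite{P13}.
Explicitly, we assume that the series can be manipulated term by term on a
common invariant domain, and that operator inequalities pass to
expectations. We also assume that the Heisenberg evolution $X(t)$ of a
polynomial $X$ of degree at most two in $x$ obeys
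\begin{equation} \label{evol}
\tfrac{d}{dt}\langle X(t)\rangle=\langle\mathcal{G}(X)(t)\rangle
\end{equation}
for initial states with finite second moments. For quadratic $f$ these
are standard facts about linear quantum systems. Both destabilizing
perturbations in Section \ref{sec:examples} are quadratic.

\begin{definition}[See \cite{P13}.] \label{D1}
The system (\ref{model}) is \emph{robustly mean square stable} if there
are $c_1,c_2>0$ and $c_3\ge0$ for which
\[
\langle x(t)^\dagger x(t)\rangle\le
c_1e^{-c_2t}\langle x^\dagger x\rangle+c_3
\]
for all $f\in\mathcal{W}$, all initial states and all $t\ge0$.
\end{definition}

Let $\mathcal{G}_0$ be the generator with $f=0$. It has the well known
drift
\begin{equation} \label{drift}
\mathcal{G}_0(x)=Fx,\qquad F=-\imath JM-\tfrac12JN^\dagger JN.
\end{equation}
Indeed, $[x,x^\dagger Mx]=J(M+\Sigma M^T\Sigma)x=2JMx$, while the terms
containing $L$ add up to
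$-\frac12[x,(Nx)^\dagger]JNx=-\frac12JN^\dagger JNx$. Now define the
transfer function
\[
G(s)=E(sI-F)^{-1}JE^\dagger=
\begin{bmatrix}G_{11}(s)&G_{12}(s)\\G_{21}(s)&G_{22}(s)\end{bmatrix},
\]
with $p\times p$ blocks. The block rows of $E$ are
$\tilde E=[E_1\ \ E_2]$ and $\hat E=\tilde E^\#\Sigma$. In this notation,
\cite[Theorem 1]{P13} asserts robust mean square stability when $F$ is
Hurwitz and
\begin{equation} \label{old}
\|G_{22}\|_\infty=
\big\|\tilde E^\#\Sigma(sI-F)^{-1}J\Sigma\tilde E^T\big\|_\infty
<\frac\gamma2.
\end{equation}
The corrected statement is as follows.

\begin{theorem} \label{T1}
Consider the system (\ref{model}) with $f\in\mathcal{W}$. If $F$ is
Hurwitz and
\begin{equation} \label{new}
\|G\|_\infty=\big\|E(sI-F)^{-1}JE^\dagger\big\|_\infty<\gamma,
\end{equation}
then the system is robustly mean square stable.
\end{theorem}

The proof uses two lemmas. The first is the strict bounded real lemma.

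\begin{lemma}[See \cite{PAJ,ZDG}.] \label{L1}
For complex matrices $A$, $B$, $C$, the following are equivalent:
(i) $A$ is Hurwitz and $\|C(sI-A)^{-1}B\|_\infty<1$;
(ii) there is a Hermitian $P>0$ with
\[
A^\dagger P+PA+PBB^\dagger P+C^\dagger C<0.
\]
\end{lemma}

This is usually stated for real matrices. For the complex case, apply it
to $\diag(A,A^\#)$, $\diag(B,B^\#)$, $\diag(C,C^\#)$, which become real
after unitary changes of basis. The upper left block of a solution for
these matrices satisfies (ii). Conversely, (ii) gives the solution
$\diag(P,P^\#)$.

\begin{lemma} \label{L2}
For any Hermitian $P\in\mathbb{C}^{2n\times2n}$, let $V=x^\dagger Px$ and
\[
R(P)=F^\dagger P+PF+2PJE^\dagger EJP+\frac{1}{2\gamma^2}E^\dagger E.
\]
Then there is a $\lambda\ge0$ such that
$\mathcal{G}(V)\le x^\dagger R(P)x+\lambda$ for all $f\in\mathcal{W}$.
\end{lemma}

\noindent{\em Proof:}
Write $X\lesssim Y$ if $X\le Y+\lambda$ for a constant $\lambda$
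independent of $f$. We bound the two terms of
$\mathcal{G}(V)=\mathcal{G}_0(V)-\imath[V,f]$ in turn.

The product rule for commutators gives the standard identity
\[
\mathcal{G}_0(XY)=\mathcal{G}_0(X)Y+X\mathcal{G}_0(Y)
+\sum_k[L_k^*,X][Y,L_k].
\]
For linear $X$ and $Y$, the last sum is a constant. Since
$\mathcal{G}_0(X^*)=\mathcal{G}_0(X)^*$, equation (\ref{drift}) yields
\begin{equation} \label{nominal}
\mathcal{G}_0(V)\lesssim x^\dagger(F^\dagger P+PF)x.
\end{equation}

Next, denote the entries of $EJPx$ by $u_1,\dots,u_p,v_1,\dots,v_p$. The
operator $z_i$ is entry $i$ of $Ex$, and also the adjoint of entry $p+i$.
Hence $[x,x^\dagger]=J$ gives
\[
[x^\dagger,z_i]Px=-u_i,\qquad x^\dagger P[x,z_i]=v_i^*.
\]
Put $w_i=v_i^*-u_i$, and let $\nu_i$ be the constant $[u_i,z_i]$. Every
linear $y$ satisfies $[y,z_i^k]=k[y,z_i]z_i^{k-1}$. Applying this first
to the two factors of $V$ and then to $u_i$, we get
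\begin{align*}
[V,z_i^k]&=kv_i^*z_i^{k-1}-kz_i^{k-1}u_i\\
&=kw_iz_i^{k-1}+k(k-1)\nu_iz_i^{k-2}.
\end{align*}
As $V$ is self-adjoint,
\[
[V,z_i^k(z_j^*)^\ell]=[V,z_i^k](z_j^*)^\ell
-\big([V,z_j^\ell](z_i^*)^k\big)^*.
\]
Multiplying by $S_{ijk\ell}=S_{ji\ell k}^*$ and summing gives
\[
[V,f]=D-D^*,\qquad D=\sum_i(w_if_i'+\nu_if_i'').
\]
To each term of $D$, apply the inequality
\[
-\imath XY+\imath(XY)^*\le XX^*+Y^*Y,
\]
which restates $(X-\imath Y^*)(X-\imath Y^*)^*\ge0$. By (\ref{sec1}),
(\ref{sec2}) and the parallelogram bound
$w_iw_i^*\le2u_iu_i^*+2v_i^*v_i$,
\[
-\imath[V,f]\lesssim
\sum_i\Big(2u_iu_i^*+2v_i^*v_i+\frac{1}{\gamma^2}z_iz_i^*\Big).
\]
Up to constants, $u_iu_i^*$ equals $u_i^*u_i$, and $z_iz_i^*$ equals
$\frac12(z_i^*z_i+z_iz_i^*)$. Therefore
\[
-\imath[V,f]\lesssim
2(EJPx)^\dagger(EJPx)+\frac{1}{2\gamma^2}(Ex)^\dagger(Ex).
\]
Adding (\ref{nominal}) proves the lemma. \hfill$\Box$

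\medskip
\noindent{\em Proof of Theorem \ref{T1}.}
Lemma \ref{L1} with $A=F$, $B=\sqrt2JE^\dagger$ and $C=E/(\sqrt2\gamma)$
gives $P>0$ with $R(P)<0$. Choose $c,\alpha,\beta>0$ with $R(P)\le-cP$
and $\alpha I\le P\le\beta I$. Matrix inequalities carry over to
quadratic forms in $x$, because
$x^\dagger Qx=(Q^{1/2}x)^\dagger(Q^{1/2}x)\ge0$ for $Q\ge0$. Thus Lemma
\ref{L2} gives $\mathcal{G}(V)\le-cV+\lambda$. As in \cite{JG10}, we
integrate (\ref{evol}) to obtain
\[
\langle V(t)\rangle\le e^{-ct}\langle V\rangle+\lambda/c.
\]
Definition \ref{D1} now holds with $c_1=\beta/\alpha$, $c_2=c$ and
$c_3=\lambda/(c\alpha)$, none of which depends on $f$. \hfill$\Box$

\medskip
It remains to compare Theorem \ref{T1} with \cite{P13}. The proof there
infers from (\ref{old}) that
\begin{equation} \label{oldQMI}
F^\dagger P+PF+4PJ\hat E^\dagger\hat EJP
+\frac1{\gamma^2}\hat E^\dagger\hat E<0
\end{equation}
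has a doubled-up solution $P>0$. Lemma \ref{L1} only provides a Hermitian
solution, and this is the step that fails. Case (a) below shows that
Theorem \ref{T1} applies whenever the doubled-up solution does exist.

\begin{corollary} \label{C1}
Suppose that $F$ is Hurwitz, that (\ref{old}) holds, and that at least one
of the following is true:
\begin{itemize}
\item[(a)] (\ref{oldQMI}) has a doubled-up solution $P>0$;
\item[(b)] $\|G_{12}\|_\infty\le\gamma/2$;
\item[(c)] $M_2=0$, $N_2=0$, and either $E_1=0$ or $E_2=0$;
\item[(d)] every $z_i$ is self-adjoint.
\end{itemize}
Then (\ref{new}) holds, and so the system (\ref{model}) is robustly mean
square stable.
\end{corollary}

\noindent{\em Proof:}
The conjugate linear map $X\mapsto\Sigma X^\#\Sigma$ preserves products,
adjoints and definiteness. It fixes $M$, $N$, $E$ and sends $J$ to $-J$,
so it fixes $F$. It also sends $\hat E^\dagger\hat E$ to
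$\tilde E^\dagger\tilde E$, and the sum of these two matrices is
$E^\dagger E$. In case (a), the average of (\ref{oldQMI}) and its image is
therefore $R(P)<0$. Lemma \ref{L1} then gives (\ref{new}).

The same map shows that $\Sigma G(s^*)^\#\Sigma=-G(s)$. Hence
$\|G_{11}\|_\infty=\|G_{22}\|_\infty$ and
$\|G_{21}\|_\infty=\|G_{12}\|_\infty$. Splitting $G$ into its block
diagonal and off-diagonal parts gives
\[
\|G\|_\infty\le\|G_{22}\|_\infty+\|G_{12}\|_\infty,
\]
which settles (b). In case (c), $F$ is block diagonal and $E$ is block
diagonal or block off-diagonal, so $G_{12}=0$. In case (d),
$\tilde E=\hat E$, so $G_{12}=G_{22}$. Both cases thus reduce to (b).
\hfill$\Box$

\section{Robust Stability Analysis of Two Optical Systems}
\label{sec:examples}
We first consider two damped cavity modes with opposite detunings. They
show that (\ref{old}) does not suffice, even if $\gamma/2$ is replaced by
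an arbitrarily small positive number. In this section, $q_k=a_k+a_k^*$
and $r_k=\imath(a_k^*-a_k)$, so that $q_k^2+r_k^2\le2x^\dagger x$.

\begin{theorem} \label{T2}
For every $\gamma>0$ and $\delta_1,\delta_2\ge0$, there is a system
(\ref{model}) with $n=2$ and $p=1$ for which $F$ is Hurwitz and
$G_{22}\equiv0$, but which is not robustly mean square stable.
\end{theorem}

\noindent{\em Proof:}
Take $M_1=\diag(1,-1)$, $M_2=0$, $L=\sqrt2\,a$ and
$z=\sqrt\gamma\,(q_1+\imath q_2)$. Then
\begin{align*}
F&=-\diag(1+\imath,\ 1-\imath,\ 1-\imath,\ 1+\imath),\\
\hat E&=\sqrt\gamma\,\begin{bmatrix}1&-\imath&1&-\imath\end{bmatrix}.
\end{align*}
The matrix $F$ is Hurwitz. Its last two diagonal entries are its first
two in reverse order, so
\[
G_{22}(s)=\gamma\tr\big((sI-F)^{-1}J\big)=0.
\]
Now let
\[
f=-zz^*/\gamma=-q_1^2-q_2^2.
\]
Here $f_1'=-z^*/\gamma$ and $f_1''=0$. Thus
$(f_1')^*f_1'=zz^*/\gamma^2$, and $f\in\mathcal{W}$. By (\ref{drift}),
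$\mathcal{G}(a_1)=-(1+\imath)a_1+2\imath q_1$, that is,
\[
\mathcal{G}(q_1)=-q_1+r_1,\qquad\mathcal{G}(r_1)=3q_1-r_1.
\]
The self-adjoint operator $\xi=\sqrt3\,q_1+r_1$ therefore satisfies
$\mathcal{G}(\xi)=(\sqrt3-1)\xi$. Also,
$\xi^2\le4(q_1^2+r_1^2)\le8x^\dagger x$. Starting from a coherent state
with $\langle a_1\rangle=1$, we find
\[
\langle x(t)^\dagger x(t)\rangle\ge\tfrac18\langle\xi(t)\rangle^2
=\tfrac32e^{2(\sqrt3-1)t},
\]
which is unbounded. \hfill$\Box$

\medskip
In this example $G_{12}(s)=-4\imath\gamma/(s^2+2s+2)$, so that
$\|G\|_\infty=2\gamma$. All of the gain lies in the blocks which
(\ref{old}) omits. Since $p=1$, the example also applies to the scalar
form of (\ref{old}) in \cite[Theorem 4]{PUJ}.

We now turn to the nominal OPA data of \cite{P13}. These are $n=p=2$ and
\begin{equation} \label{OPA}
M=0,\quad L_k=\sqrt{\kappa_k}\,a_k,\quad z_k=a_k^*,\quad k=1,2,
\end{equation}
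with $\kappa=\min\{\kappa_1,\kappa_2\}>0$. Case (c) of Corollary \ref{C1}
applies, so the criterion $\gamma>4/\kappa$ obtained in \cite{P13} is
valid. Theorem \ref{T1} improves it by a factor of two.

\begin{corollary} \label{C2}
The system (\ref{model}), (\ref{OPA}) with $f\in\mathcal{W}$ is robustly
mean square stable if $\gamma>2/\kappa$. When
$\delta_1,\delta_2\ge1/\gamma^2$, this condition is also necessary.
\end{corollary}

\noindent{\em Proof:}
The matrix $G(s)$ is diagonal with entries $\pm1/(s+\kappa_k/2)$. Hence
$\|G\|_\infty=2/\kappa$, and Theorem \ref{T1} gives sufficiency.

For necessity, label the modes so that $\kappa=\kappa_1$, and take
$f=\frac{\imath}{2\gamma}\big(z_1^2-(z_1^*)^2\big)$. The only nonzero
derivatives are $f_1'=\imath z_1/\gamma$ and $f_1''=\imath/\gamma$. Since
$z_1^*z_1=z_1z_1^*+1$, we have $f\in\mathcal{W}$. Moreover,
$\mathcal{G}(q_1)=(1/\gamma-\kappa/2)q_1$. If $\gamma\le2/\kappa$, then
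\[
\langle x(t)^\dagger x(t)\rangle\ge\tfrac12\langle q_1(t)\rangle^2
\ge\tfrac12\langle q_1\rangle^2
\]
for all $t\ge0$. Definition \ref{D1} would then force
$c_3\ge\frac12\langle q_1\rangle^2$ for every coherent state, which is
impossible. \hfill$\Box$

\medskip
Thus, in general, the threshold in (\ref{new}) cannot be raised and the
inequality must be strict. Corollary \ref{C2} concerns perturbations in
$\mathcal{W}$. As observed in \cite{P13}, the cubic OPA Hamiltonian itself
violates (\ref{sec1}) and (\ref{sec2}), and we make no claim about it.

\section{Conclusions} \label{sec:conclusions}
The small gain condition of \cite{P13} does not by itself guarantee robust
mean square stability, because it ignores the off-diagonal blocks of $G$.
For a stable nominal system, the condition $\|G\|_\infty<\gamma$ does
guarantee it, for the same perturbations and under the same operator
conventions. The proof needs only the bounded real lemma and one estimate
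valid for all Hermitian matrices. The result contains every case in which
the original argument applies, and it halves the lower bound on $\gamma$
for the nominal OPA model.

\begin{thebibliography}{99}
\bibitem{JG10}
M.~R. James and J.~E. Gough, ``Quantum dissipative systems and feedback
control design by interconnection,'' \emph{IEEE Transactions on Automatic
Control}, vol.~55, no.~8, pp. 1806--1821, 2010.

\bibitem{PUJ}
I.~R. Petersen, V.~Ugrinovskii, and M.~R. James, ``Robust stability of
uncertain quantum systems,'' in \emph{Proc. American Control Conference},
2012, arXiv:1203.2676.

\bibitem{P13}
I.~R. Petersen, ``Robust stability analysis of an optical parametric
amplifier quantum system,'' in \emph{Proc. Asian Control Conference},
2013, arXiv:1303.6025.

\bibitem{P13b}
I.~R. Petersen, ``Robust stability of quantum systems with nonlinear
dynamic uncertainties,'' 2013, arXiv:1309.0576.

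\bibitem{P14}
I.~R. Petersen, ``Guaranteed non-quadratic performance for quantum systems
with nonlinear uncertainties,'' 2014, arXiv:1402.2086.

\bibitem{XPD}
C.~Xiang, I.~R. Petersen, and D.~Dong, ``Performance analysis and coherent
guaranteed cost control for uncertain quantum systems,'' 2014,
arXiv:1404.3884.

\bibitem{VP}
I.~G. Vladimirov and I.~R. Petersen, ``Risk-sensitive dissipativity of
linear quantum stochastic systems under Lur'e type perturbations of
Hamiltonians,'' in \emph{Proc. Australian Control Conference}, 2012,
pp. 247--252, arXiv:1205.3566.

\bibitem{SVP}
A.~Kh. Sichani, I.~G. Vladimirov, and I.~R. Petersen, ``Robust mean square
stability of open quantum stochastic systems with Hamiltonian
perturbations in a Weyl quantization form,'' 2015, arXiv:1503.02122.

\bibitem{TC}
M.~Tsang and C.~M. Caves, ``Evading quantum mechanics,'' 2012,
arXiv:1203.2317.

\bibitem{PAJ}
I.~R. Petersen, B.~D.~O. Anderson, and E.~A. Jonckheere, ``A first
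principles solution to the non-singular $H^\infty$ control problem,''
\emph{International Journal of Robust and Nonlinear Control}, vol.~1,
no.~3, pp. 171--185, 1991.

\bibitem{ZDG}
K.~Zhou, J.~Doyle, and K.~Glover, \emph{Robust and Optimal Control}.
Upper Saddle River, NJ: Prentice-Hall, 1996.
\end{thebibliography}

\end{document}
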